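\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Problem}{Problem}[section]

\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}

\begin{document}

\title[Improving the Gilbert-Varshamov Bound for Linear Codes]{Improving the Gilbert-Varshamov Bound for Long Linear Codes of Fixed Relative Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix a prime power $q$ and $0<\delta<1-1/q$. We prove that for all large $n$ there is a $q$-ary linear code of length $n$ and minimum distance greater than $\delta n$ which exceeds the Gilbert-Varshamov bound by a factor $n^{1+\theta(\delta)-o(1)}$, where $\theta(\delta)=\log(1/\delta)/\log\max\{4/\delta,8\}$. The exponent $1+\theta(\delta)$ is always larger than $1$, is larger than $3/2$ for $\delta<1/4$, and tends to $2$ as $\delta\to0$. For $q=2$ we also obtain the factor $n^{7/5}$ at every fixed $\delta\in(0,1/2)$. The best factor in the literature for general $q$ and $\delta$ has order $n$. The codes are random quasi-abelian codes, modified by a linear map which is found with the help of Gowers norms.
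\end{abstract}

\maketitle

\section{Introduction}

Let $q$ be a prime power. A $q$-ary code of length $n$ is a subset of $\FF_q^n$, and a linear code is a subspace. The weight $w(y)$ of a word $y$ is the number of its nonzero coordinates, and the distance between $y$ and $y'$ is $w(y-y')$. By an $[n,k,d]_q$ linear code we mean a $k$-dimensional subspace whose nonzero words have weight at least $d$. The basic existence result for such codes is the following.

\begin{Proposition}[Gilbert-Varshamov Bound \cite{Gil,Var}]\label{pro:GV}
Let $V_q(n,d)=\sum_{i=0}^d\binom ni(q-1)^i$. For $1\le d\le n$ there is an $[n,k,d]_q$ linear code with
\[q^k\geq \frac{q^n}{V_q(n,d-1)}.\]
\end{Proposition}

Codes of distance $d$ are the independent sets of the Gilbert graph, which joins two distinct words when their distance is below $d$. Using the local sparsity of this graph, Jiang and Vardy \cite{JV} and Vu and Wu \cite{VW} found nonlinear codes which beat Proposition \ref{pro:GV} by a factor of order $n$ at fixed relative distance. Ye, Zhang, Li, Wang, Yan and Ma \cite{Ye} obtained an improvement, together with linear codes, from the minimum eigenvalues of successive hyperplane sections of the graph. They left the asymptotic size of their gain open.

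For linear codes, Gaborit and Z\'emor \cite{GZ} gained a factor of order $n$ for $q=2$, rate $1/2$ and special lengths. A factor of order $\sqrt n$ for general parameters is proved in \cite{HHLT} and \cite{YZ1}. The best general result is due to Yuan and Zhu. Saglam \cite{Sag} proved its binary case for a wider range of distances.

\begin{Proposition}[\cite{YZ2}]\label{pro:YZ}
Fix $q$ and $0<\delta<1-1/q$, and let $d=\lfloor\delta n\rfloor+1$. For all large $n$ there is an $[n,k,d]_q$ linear code with $q^k\ge\Omega(n)\,q^n/V_q(n,d-1)$.
\end{Proposition}

For square $q\geq49$ and an interval of $\delta$, algebraic geometry codes give an exponential gain \cite{TVZ}. Nothing of this kind is known for $q=2$.

In this paper we replace the factor $\Omega(n)$ in Proposition \ref{pro:YZ}, under the same hypotheses, by
\begin{equation}\label{eq:theta}
n^{1+\theta(\delta)-o(1)},\qquad \theta(\delta)=\frac{\log(1/\delta)}{\log\max\{4/\delta,\,8\}}.
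\end{equation}
This is Theorem \ref{thm:main}. For example, at $\delta=0.11$ the factor is larger than $n^{1.6}$ over every fixed field. Theorem \ref{thm:binary} gives the factor $n^{7/5}$ for $q=2$ and every fixed $\delta\in(0,1/2)$. Both theorems need $n$ to be large, and neither changes the asymptotic rate.

We start from a random code which is invariant under a large abelian group, so that its low weight words come in long orbits. Some of the coordinates lie in short orbits. On each short orbit we add to every codeword a constant which depends linearly on the codeword. This keeps the symmetry, and we show that it leaves enough freedom to remove all low weight words.

Several ideas come from earlier work. Counting low weight words by orbits is the idea of \cite{GZ}; for lattices see \cite{Ven}, and \cite{GGS}, where fixed coordinates are used to reach every dimension. Bonferroni inequalities and the linear independence of low weight words are used in \cite{YZ1,YZ2,Sag}. The Cauchy-Schwarz inequality \eqref{eq:gowers} below goes back to \cite{BNS,Gow}.

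Section \ref{sec:2} counts low weight words of abelian codes. Section \ref{sec:3} constructs the random invariant code and proves that it is pseudorandom. The improved bounds are proved in Section \ref{sec:4}, and Section \ref{sec:5} lists open problems.

\section{Low Weight Words of Abelian Codes}\label{sec:2}

From now on $q$ and $\delta$ are fixed, $d=\lfloor\delta n\rfloor+1$, and $n$ is large. Implied constants depend only on $q$ and $\delta$. Entropies $H$ are taken to base $q$, and
\[h(x)=x\log_q(q-1)-x\log_qx-(1-x)\log_q(1-x).\]
The letter $\delta'$ denotes a number in a fixed closed neighbourhood of $\delta$ inside $(0,1-1/q)$.

The first lemma says that a linear map which keeps very many words light must copy most coordinates. The beginning of its proof follows the pattern of the Wyner-Ziv entropy inequality \cite{WZ}.

\begin{Lemma}\label{lem:rigid}
Let $A$ be an invertible $l\times l$ matrix over $\FF_q$. Let $y,y'\in\FF_q^l$ and $Z$ be random, with $y'-Ay$ a function of $Z$. Suppose that each coordinate of $y$ and $y'$ is nonzero with probability at most $\delta'$, and put $\Delta=lh(\delta')-H(y|Z)$. Let $0<\varepsilon\le1$. Then for all but $O(\Delta/\varepsilon)$ indices $j$ there are $i$ and $\alpha\in\FF_q^*$ with $\PP(y'_j\neq\alpha y_i)\le\varepsilon$.
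\end{Lemma}

\begin{proof}
Write $h=h(\delta')$. Let $\mu$ give mass $1-\delta'$ to $0$ and mass $\delta'/(q-1)$ to each other symbol. For a random symbol $Y$ put $D(Y|Z)=\EE[-\log_q\mu(Y)]-H(Y|Z)$. This is the average relative entropy of the conditional law of $Y$ with respect to $\mu$. If $\PP(Y\ne0)\le\delta'$, then $0\le D(Y|Z)\le h-H(Y|Z)$.

There are constants $\gamma_1,\gamma_2>0$ such that every pair of random symbols satisfies
\begin{equation}\label{eq:single}
H(Y+Y')-h-\gamma_1\big(H(Y')-h/2\big)\ge-\gamma_2D(Y|Y').
\end{equation}
Indeed, if $D(Y|Y')=0$, then $Y$ has law $\mu$ and is independent of $Y'$. So $H(Y+Y')\ge h$, with equality only if $Y'$ is constant. By compactness, for small $\gamma_1$ the left side of \eqref{eq:single} is positive whenever $D(Y|Y')=0$. Hence $D(Y|Y')$ is bounded away from $0$ on the compact set where the left side is at most $0$. This gives $\gamma_2$, uniformly in $\delta'$.

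Choose a set $I_0$ of rows and disjoint sets $I_1,I_2$ of columns, of the largest possible common size $\rho$, such that $A[I_0,I_1]$ and $A[I_0,I_2]$ are invertible. Let $Z'$ consist of $Z$ and the coordinates of $y$ outside $I_1\cup I_2$. Put $u=y_{I_1}$ and $u'=A[I_0,I_1]^{-1}A[I_0,I_2]y_{I_2}$. Then $H(u,u'|Z')\ge2\rho h-\Delta$, so both $H(u|u',Z')$ and $H(u'|u,Z')$ are at least $\rho h-\Delta$. Apply \eqref{eq:single} to $(u_i,u_i')$ conditionally on $(Z',u_{<i},u'_{<i})$ and sum over $i$. We get
\[\rho h\ge H(y'_{I_0}|Z')=H(u+u'|Z')\ge\rho h+\gamma_1(\rho h/2-\Delta)-\gamma_2\Delta .\]
Thus $\rho=O(\Delta)$.

Let $A^{(1)}$ and $A^{(2)}$ be the Schur complements of the two submatrices, restricted to the columns outside $I_1\cup I_2$. Each has $l-\rho$ rows and rank $l-2\rho$, so each has at most $\rho$ zero rows. Suppose that row $j$ is nonzero in both. If $A^{(1)}_{ji}$ and $A^{(2)}_{ji'}$ are nonzero, then $i=i'$ by the maximality of $\rho$. So row $j$ of $A^{(1)}$ has a single nonzero entry $\alpha$, say in column $i$. This means that $y'_j-\alpha y_i$ is a function of $Z''=(Z,y'_{I_0},y_{I_2})$. We have found such $i$ and $\alpha$ for all but $3\rho$ indices $j$.

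The numbers $\Delta_j=h-H(y'_j|Z'')$ are nonnegative, and their sum is at most $\Delta+2\rho$. For $j,i,\alpha$ as above, $H(y_i|Z'')=H(y'_j|Z'')$, so $D(y'_j|Z'')+D(\alpha y_i|Z'')\le2\Delta_j$. At a value of $Z''$ where $y'_j\ne\alpha y_i$, the conditional laws of $y'_j$ and $\alpha y_i$ differ by a nonzero translation. One of them is then at total variation distance $\Omega(1)$ from $\mu$. Pinsker's inequality gives $\PP(y'_j\ne\alpha y_i)=O(\Delta_j)$, and the lemma follows.
\end{proof}

Let $r$ be a prime with $\ln^2n\le r\le2\ln^2n$, so that $r>q$. For a positive integer $s$ put
\[b=r^s,\qquad \Gamma=(\ZZ/b\ZZ)^s,\qquad N=|\Gamma|=b^s,\qquad T=\{g\in\Gamma: rg=0\}.\]
Let $\widehat\Gamma\cong\Gamma$ be the group of characters with values in $\overline{\FF}_q$, written additively. Put $\Xi=r\widehat\Gamma=T^\perp$. Then $|\Xi|=N/b$, and the characters outside $\Xi$ are those of order $b$.

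\begin{Definition}
A \emph{class} is an orbit of the map $\chi\mapsto q\chi$ on $\widehat\Gamma$. A union of classes is called \emph{closed}.
\end{Definition}

A class $O$ has fewer than $b$ elements. The algebra $\FF_q[\Gamma]$ is a direct sum of fields $U_O$ of order $q^{|O|}$, one for each class. Its ideals are the sums $U_X=\bigoplus_{O\subseteq X}U_O$ with $X$ closed, and $\dim U_X=|X|$.

Let $X\neq\emptyset$ be closed and $0<\tau<1-1/q$. By continuity there is $z\in(0,1)$ such that the random word $y\in U_X$ with law proportional to $z^{w(y)}$ has mean weight $\tau N$. This law is $\Gamma$-invariant, so every coordinate is nonzero with probability $\tau$. Put
\[\Delta(X,\tau)=|X|h(\tau)-H(y).\]
An information set of $|X|$ coordinates determines $y$, so $\Delta(X,\tau)\ge0$. Without the term $\Delta$, the next lemma is the known bound for balanced codes; see \cite{BM,FL}.

\begin{Lemma}\label{lem:count}
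In every coset of $U_X^m$ in $\FF_q[\Gamma]^m$, the fraction of words of weight at most $\tau mN$ is at most $q^{-m((1-h(\tau))|X|+\Delta(X,\tau))}$.
\end{Lemma}

\begin{proof}
The function $z^{w(\cdot)}$ has a nonnegative Fourier transform, so its sum over a coset of $U_X$ is at most its sum over $U_X$. The number of words in question is therefore at most
\[\Big(z^{-\tau N}\sum_{u\in U_X}z^{w(u)}\Big)^m=q^{mH(y)}.\qedhere\]
\end{proof}

If $X$ is a subgroup, then $U_X$ is a repetition code and $\Delta=0$. We show that $\Delta$ is very small only if $X$ is close to a subgroup, and deduce the following.

\begin{Proposition}\label{pro:stable}
If $\Delta(X,\delta')<b^{-6}|X|(1-|X|/N)$, then $|X|<N/2$ and $|X\cap\Xi|\ge2|X|/b$.
\end{Proposition}

\begin{proof}
Let $y$ be the random word above, with $\tau=\delta'$. Call $g\in\Gamma$ a period if $\PP(y_g\ne y_0)\le b^{-3}$, and let $K$ be the subgroup generated by the periods. If $\PP(y_g\ne\alpha y_0)\le b^{-3}$, then invariance gives $\PP(y_0\ne\alpha^by_0)\le b^{-2}<\delta'$. So $\alpha^b=1$, hence $\alpha=1$, and $g$ is a period.

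Let $I$ be an information set of $U_X$. Each translate $I'=I+g$ is one too. Apply Lemma \ref{lem:rigid} to $y_{I\setminus I'}$ and $y_{I'\setminus I}$, with $Z=y_{I\cap I'}$ and $\varepsilon=b^{-3}$. The deficiency in that lemma is at most $\Delta(X,\delta')$. So all but $O(b^3\Delta(X,\delta'))$ points of $I'$ lie in $I+K$. Averaging over $g$ gives
\[1-\frac{|X||K|}N\le1-\frac{|I+K|}N\le O(b^{-3})\Big(1-\frac{|X|}N\Big).\]
The hypothesis forces $|X|<N$. Hence $K\ne0$ and $|K^\perp|\le(1+O(b^{-3}))|X|$.

The $r$-group $K$ has rank at most $s$, so it is generated by at most $s$ periods $g_i$. The words $g_iy-y\in U_X$ have entropy at most $|X|h(b^{-3})$ each, and they determine $y$ modulo $U_{X\cap K^\perp}$. Therefore
\[H(y)\le s|X|h(b^{-3})+|X\cap K^\perp|\,h(\delta').\]
It follows that $|X\cap K^\perp|\ge(1-O(b^{-2}))|X|$. Thus $X$ and $K^\perp$ differ in $O(b^{-2}|X|)$ elements, and $|X|\le(1+o(1))N/r<N/2$.

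Since $K^\perp$ is a proper subgroup of $\widehat\Gamma$, its image in $\widehat\Gamma/r\widehat\Gamma$ is proper, and so has at most $b/r$ elements. Hence $|X\cap\Xi|\ge(r/b)|K^\perp|-O(b^{-2}|X|)\ge2|X|/b$.
\end{proof}

\begin{Lemma}\label{lem:pair}
Let $u$ be a unit of $\FF_q[\Gamma]$ and $e\in\FF_q[\Gamma]^m$. Consider the words $y\in\FF_q[\Gamma]^m$ such that $y$ and $y'=uy+e$ have weight at most $\delta'mN$, and $w(y'-\alpha gy)\ge\delta mN/2$ for all $\alpha\in\FF_q^*$ and $g\in\Gamma$. Their number is at most $q^{(h(\delta')-\Omega(1))mN}$.
\end{Lemma}

\begin{proof}
Suppose that there are $q^{mt}$ such words. Choose one of them, a block $i\le m$ and $g\in\Gamma$, uniformly and independently. Let $Y,Y'$ be the $i$-th blocks of $gy,gy'$, and let $Z=(i,g)$. Then $H(Y|Z)\ge t$, and $Y'-uY$ is a function of $Z$. Each coordinate of $Y$ and $Y'$ is nonzero with probability at most $\delta'$. Also $\PP(Y'_j\ne\alpha Y_{j'})\ge\delta/2$ for all $j,j'$ and $\alpha\ne0$. Lemma \ref{lem:rigid} with $\varepsilon=\delta/4$ gives $N=O(Nh(\delta')-t)$.
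\end{proof}

\section{A Random Invariant Code}\label{sec:3}

Let $B=\{y\in\FF_q^n:w(y)<d\}$ and $R=1-h(\delta)$. In this section $J\ge2$, $s$ and $k$ are integers with
\begin{equation}\label{eq:param}
2^J\le n^{1/3},\qquad n^{1/2}\le N\le\frac n{2^Jb^{23}},\qquad 1\le\lambda:=q^{k-n}|B|\le n^{O(1)}.
\end{equation}
Then $s\to\infty$, $b=n^{o(1)}$ and $k=Rn+O(\log n)$. Write $n=a+mN+Lb$, where
\[m=\lfloor(1-b^{-10})n/N\rfloor,\qquad 2^Jb\le a<2^Jb+b .\]
We have $Lb=(1+o(1))n/b^{10}$, $m\ge2^{J-1}b^{23}$, $a=O(m/b^{22})$ and $a\le N$.

Let $\Gamma$ act on the $n$ coordinates, which are divided into three parts.
\begin{itemize}
\item $P_0$ consists of $a$ fixed points.
\item $P_1$ consists of $m$ copies of $\Gamma$.
\item $P_2$ consists of $L$ \emph{short orbits} $\Gamma/\ker\chi$, each of size $b$. Here $\langle\chi\rangle$ runs cyclically through the cyclic subgroups of order $b$ in $\widehat\Gamma$.
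\end{itemize}
There are at least $N/b$ such subgroups, so each character outside $\Xi$ occurs in $O(m/b^{10})$ short orbits. The $T$-orbits have size $b$ in $P_1$ and size $r$ in $P_2$. For a word $c$, let $v(c)\in\FF_q^a$ be its restriction to $P_0$, and let $w_1(c)$ be its weight on $P_1$.

Let $\Lambda\cong\FF_q^L$ be the space of words which vanish outside $P_2$ and are constant on each short orbit. Let $W=\Lambda^\perp$, so that $\FF_q^n=W\oplus\Lambda$. We have $W=\bigoplus_OW_O$, where $W_O$ is a vector space over $U_O$ of some dimension $m_O\geq m$. We write $c_O$ for the components of $c\in W$, and $W_X=\bigoplus_{O\subseteq X}W_O$. Put $N_0=N/b^{11}$. Only $b/r$ characters of each short orbit lie in $\Xi$, so
\begin{equation}\label{eq:small}
\dim W_X\le2m|X|+Lb/r+a=o(Lb)\qquad\text{if }|X|\le2N_0 .
\end{equation}

Choose integers $\kappa_O$ with
\begin{equation}\label{eq:kappa}
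\kappa_O=m\big(R+b^{-8}-b^{-7}\one_{O\subseteq\Xi}+O(b^{-10})\big),\qquad\sum_O|O|\kappa_O=k .
\end{equation}
This is possible. The main terms have weighted sum $RmN=k+O(mN/b^{10})$. We add a common correction, round so that the total is within $b$ of $k$, and then adjust the trivial class. Put $\kappa(X)=\sum_{O\subseteq X}|O|\kappa_O$.

\begin{Definition}
Let $M_O$ be independent uniformly random $(m_O-\kappa_O)\times m_O$ matrices over $U_O$. Let $M''_O$ consist of the last $b$ rows of $M_O$, and $M'_O$ of the other rows. Define
\[C=\{c\in W:M_Oc_O=0\text{ for all }O\},\qquad C'=\{c\in W:M'_Oc_O=0\text{ for all }O\}.\]
\end{Definition}

Both codes are $\Gamma$-invariant, $C\subseteq C'$, and $\dim C\ge k$. For $c\in W$ and $\cF\subseteq W$, let $X(c|\cF)$ be the union of the classes $O$ for which $c_O$ is outside the $U_O$-span of $\{c'_O:c'\in\cF\}$. Write $X(c)=X(c|\emptyset)$. With $X=X(c|\cF)$ we have
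\begin{equation}\label{eq:prob}
\PP(c\in C'\mid\cF\subseteq C')=q^{\kappa(X)+b|X|-\dim W_X}.
\end{equation}
The same formula without the term $b|X|$ holds for $C$.

Put $z=\delta/((q-1)(1-\delta))$ and $\beta=(1+(q-1)z)/q=1/(q(1-\delta))$. The concavity of $h$ and Stirling's formula give
\begin{equation}\label{eq:z}
q^{h(\tau)-1}\le z^{-\tau}\beta\quad\text{for all }\tau,\qquad z^{-(d-1)}\beta^n=O(n)\,|B|q^{-n}.
\end{equation}
Let $\pi$ be the law of $v(y)$ for uniform $y\in B$. Since $\pi(v)|B|\le z^{-(d-1)}(q\beta)^{n-a}$, we have
\begin{equation}\label{eq:pv}
p_v:=(q+1)\frac\lambda N\pi(v)+q^{-a}\le e^{-\Omega(a)} .
\end{equation}

The next lemma is the reason for the lower rate on $\Xi$ in \eqref{eq:kappa}.

\begin{Lemma}\label{lem:one}
Let $X$ be closed, and consider any coset of $W_X$ in $\FF_q^n$.
\begin{enumerate}
\item[(a)] If $|X|\le N/2$, the fraction of it with $w_1<d$ is at most $q^{-\kappa(X)-b^{-9}m|X|}$.
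\item[(b)] If $|X|>N/2$, the fraction of it in $B$ is at most $n^{O(1)}q^{-\kappa(X)-b^{-9}m(N-|X|)}$.
\item[(c)] The fraction of words $c\in W$ with $c\in B$ and $v(c)=0$ is $o(q^{-k})$.
\end{enumerate}
\end{Lemma}

\begin{proof}
A uniform word of the coset has independent restrictions to $P_1$ and $P_0\cup P_2$. The first is uniform in a coset of $U_X^m$.

(a) We may assume $X\ne\emptyset$. Use Lemma \ref{lem:count} with $\delta'=(d-1)/(mN)=\delta+O(b^{-10})$. The fraction is at most $q^{-\kappa(X)+mt}$, where
\[t=b^{-8}|X|-b^{-7}|X\cap\Xi|-\Delta(X,\delta')+O(b^{-10}|X|).\]
By Proposition \ref{pro:stable}, either $\Delta(X,\delta')\ge b^{-6}|X|/2$ or $|X\cap\Xi|\ge2|X|/b$. In both cases $t\le-b^{-9}|X|$.

(b) Put $l=N-|X|$. Let $i$ be the weight on $P_0\cup P_2$, and let $\delta'=(d-1-i)/(mN)=\delta+O(b^{-10})$. Proposition \ref{pro:stable} gives $\Delta(X,\delta')\ge b^{-6}l/2$. By Lemma \ref{lem:count} and \eqref{eq:z}, the fraction is at most
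\[z^{-(d-1)}\beta^{mN}q^{ml(R-b^{-6}/2+O(b^{-10}))}\,\EE z^i .\]
Let $Y$ be the restriction of $W_X$ to $P_0\cup P_2$. Let $Y_0$ be the space of words on $P_0\cup P_2$ with sum zero on every $T$-orbit in $P_2$. The part of $Y_0$ on $P_2$ is the sum of the components outside $\Xi$, so $Y$ has codimension $O(ml/b^{10})$ in $Y+Y_0$. By Fourier expansion, the mean of $z^{w(\cdot)}$ on any coset of $Y_0$ is at most
\[\beta^{a+Lb}\Big(1+q\Big(\frac{1-z}{q\beta}\Big)^r\Big)^{Lb/r}\le2\beta^{a+Lb},\]
because $r\ge\ln^2n$. Hence $\EE z^i\le2\beta^{a+Lb}q^{O(ml/b^{10})}$. Now use \eqref{eq:z}, the bound on $\lambda$, and $\kappa(X)\le k-ml(R-2b^{-7})$.

(c) Repeat the proof of (b) with $l=0$. The condition $v(c)=0$ replaces the factor $\beta^a$ by $q^{-a}$. This gives $n^{O(1)}(1-\delta)^aq^{-k}=o(q^{-k})$.
\end{proof}

For a family $\xi=(\xi_O)$ of row vectors $\xi_O\in U_O^{m_O-\kappa_O}$, define $u_\xi\in W$ by
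\[\langle u_\xi,c\rangle=\sum_O\operatorname{Tr}_{U_O/\FF_q}(\xi_OM_Oc_O)\qquad(c\in W).\]
The \emph{support} of $\xi$ is the union of the classes with $\xi_O\ne0$. If $\xi$ is fixed and has support $X$, then $u_\xi$ is uniform in $W_{-X}$.

\begin{Lemma}\label{lem:good}
The following hold with probability $1-o(1)$.
\begin{enumerate}
\item[(G1)] Every nonzero $c\in C'$ has $w_1(c)\ge\delta mN/2$. If also $w_1(c)<d$, then $|X(c)|>N/2$.
\item[(G2)] Every nonzero $c\in C$ with $v(c)=0$ has weight at least $d$.
\item[(G3)] The map $\xi\mapsto u_\xi|_{P_1\cup P_2}$ is injective. If $u_\xi$ is not $T$-invariant, then $u_\xi|_{P_1}$ has distance $\Omega(n)$ from the constant words.
\end{enumerate}
\end{Lemma}

\begin{proof}
We take union bounds over closed sets $X$. There are at most $N^i$ of size $i$, and at most $N^i$ of size $N-i$.

By \eqref{eq:prob} and Lemma \ref{lem:count}, the expected number of $c\in C'$ with $X(c)=X$ and $w_1(c)<\delta mN/2$ is at most $q^{(h(\delta/2)-h(\delta)+o(1))m|X|}$. For $|X|\le N/2$, Lemma \ref{lem:one}(a) bounds the expected number with $w_1(c)<d$ by $q^{(b-b^{-9}m)|X|}$. This proves (G1). In the same way, the three parts of Lemma \ref{lem:one} prove (G2).

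Each $M_O$ has $\Omega(m)$ more columns than rows. For the trivial class this stays true after deleting the $a$ columns of $P_0$. So all these matrices have full row rank with probability $1-Nq^{-\Omega(m)}$, which gives injectivity.

Finally, let $X\neq\emptyset$ be the part of the support of $\xi$ outside $\Xi$. By averaging, there is $g\in T$ with $\chi(g)\ne1$ for at least $(1-1/r)|X|$ characters $\chi\in X$. The word $gu_\xi-u_\xi$ depends only on the part of $\xi$ on $X$, for which there are at most $q^{(1-R+o(1))m|X|}$ choices. Its restriction to $P_1$ is uniform in $U_{X'}^m$ for a closed set $X'$ with $|X'|\ge(1-1/r)|X|$. Fix $\tau\in(0,\delta)$ with $h(\tau)<R/2$. By Lemma \ref{lem:count}, the probability that one of these restrictions has weight at most $\tau mN$ is at most $q^{-(R/2-o(1))m|X|}$. Otherwise $u_\xi|_{P_1}$ has distance at least $\tau mN/2$ from every constant word.
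\end{proof}

Now fix $v\ne0$. For $x\in\Lambda$ define the $\Gamma$-invariant set
\[S(x)=\{c\in W:v(c)=v,\ c+x\in B\}.\]
Let $I_v(x)=1$ if $S(x)\cap C\ne\emptyset$, and $I_v(x)=0$ otherwise. The rest of this section shows that $I_v$ is a pseudorandom function on $\Lambda$.

\begin{Definition}
A word $c$ is \emph{new} relative to $\cF$ if $|X(c|\cF)|\ge N-N_0$. It is \emph{old} if $|X(c|\cF)|\le N_0$, and \emph{mixed} otherwise.
\end{Definition}

By \eqref{eq:small} and \eqref{eq:prob},
\begin{equation}\label{eq:new}
\PP(c\in C'\mid\cF\subseteq C')\le q^{o(Lb)}/|B|\qquad\text{if $c$ is new relative to $\cF$.}
\end{equation}

\begin{Lemma}\label{lem:step}
Let $|\cF|<2^{J+1}$ and $x\in\Lambda$. The sums of $\PP(c\in C'\mid\cF\subseteq C')$ over the new, the mixed and the old words $c\in S(x)$ are at most
\[q^{(1+o(1))bN},\qquad q^{-\Omega(n/b^{20})},\qquad q^{|\cF|N+o(bN)}\]
respectively.
\end{Lemma}

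\begin{proof}
The words with $X(c|\cF)=X$ lie in at most $q^{|\cF|(N-|X|)}$ cosets of $W_X$. By Lemma \ref{lem:one} and \eqref{eq:prob}, they contribute at most
\[n^{O(1)}q^{|\cF|(N-|X|)+b|X|-b^{-9}m\min\{|X|,N-|X|\}}.\]
There are at most $2^N$ sets $X$. Now use $|\cF|\le b^{-9}m$ and $(|\cF|+b)N=O(n/b^{22})$.
\end{proof}

A \emph{cube} is a family $x_\omega=x+\sum_i\omega_ie_i$, indexed by $\omega\in\{0,1\}^J$. In a random cube, $x,e_1,\dots,e_J$ are independent and uniform in $\Lambda$. Call a cube \emph{clean} if the following two conditions hold.
\begin{enumerate}
\item[(i)] Whenever at most $2^{J+1}$ words are taken from different $\Gamma$-orbits in $\bigcup_\omega S(x_\omega)\cap C'$, each is new relative to the others.
\item[(ii)] The sets $S(x_\omega)\cap C'$ are pairwise disjoint.
\end{enumerate}

\begin{Lemma}\label{lem:clean}
The probability that (G1) holds and a random cube is not clean is at most $q^{-\Omega(n/b^{20})}$.
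\end{Lemma}

\begin{proof}
Fix the cube, and suppose that (G1) holds and (i) fails. Take a smallest violating family $c_1,\dots,c_l,c$, with $c$ not new relative to the others. By minimality, each $c_i$ is new relative to its predecessors. If $l\ge1$, then $c$ is also new relative to $c_1,\dots,c_{l-1}$. In a union bound, the choice of the vertices $\omega$ and the summation over the new words $c_i$ cost a factor at most $q^{O(2^JbN)}=q^{O(n/b^{22})}$, by Lemma \ref{lem:step}. If $c$ is mixed relative to $c_1,\dots,c_l$, the same lemma gives the required bound.

Suppose that $c$ is old. Then $l\ge1$ by (G1). Outside a closed set $Y$ with $|Y|\le2N_0$, each component of $c$ is a combination of those of $c_1,\dots,c_l$ in which $c_l$ has a nonzero coefficient. So
\[c=uc_l+e,\qquad u\text{ a unit},\qquad e\in\FF_q[\Gamma]c_1+\dots+\FF_q[\Gamma]c_{l-1}+W_Y .\]
Given $c_1,\dots,c_{l-1}$, there are $q^{o(n)}$ choices of $(Y,u,e)$. Every word $c-\alpha gc_l\in C'$ is nonzero. For $\alpha=1$ this holds because the orbits differ, and for $\alpha\ne1$ because $v\ne0$. By (G1), the restriction of $c_l$ to $P_1$ is one of the words counted in Lemma \ref{lem:pair}, with $\delta'=(d-1)/(mN)$. This leaves at most $|B|q^{-\Omega(n)}$ choices for $c_l$. By \eqref{eq:new}, this case has probability at most $q^{-\Omega(n)}$.

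It remains to bound the probability that some $c\in C'$ which is new relative to $\emptyset$ lies in $S(x_\omega)\cap S(x_{\omega'})$ with $\omega\ne\omega'$. The difference $e=x_\omega-x_{\omega'}$ is uniform in $\Lambda$, so $w(e)\ge Lb/4$ except with probability $q^{-\Omega(L)}$. For such $e$, the inequality $2\sqrt z<1+z$ and \eqref{eq:z} give
\[|B\cap(B+e)|\le z^{-(d-1)}\sum_yz^{(w(y)+w(y-e))/2}\le|B|q^{-\Omega(Lb)} .\]
Apply \eqref{eq:new} and sum over the pairs $\omega,\omega'$.
\end{proof}

The Gowers norm of a real function $f$ on $\Lambda$ is given by $\|f\|_{U^J}^{2^J}=\EE\prod_\omega f(x_\omega)$, the mean over a random cube. A \emph{cylinder product} is a function $F=F_1\cdots F_J$ on $\Lambda^J$, where $F_i$ takes values in $[-1,1]$ and does not depend on the $i$-th variable. We use the standard inequality
\begin{equation}\label{eq:gowers}
\big|\EE f(e_1+\dots+e_J)F(e_1,\dots,e_J)\big|\le\|f\|_{U^J},
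\end{equation}
which follows by applying Cauchy-Schwarz once in each variable \cite{BNS,Gow}. All norms on $\Lambda$ refer to the uniform probability measure.

\begin{Proposition}\label{pro:uniform}
Assume \eqref{eq:param}. There are a code $C$ as above which satisfies (G2), and real functions $\sigma_v$ on $\Lambda$ with $|\sigma_v|\le p_v$, such that
\[\big|\EE(I_v-\sigma_v)(e_1+\dots+e_J)F(e_1,\dots,e_J)\big|\le2p_v^2\,\EE|F|+q^{-bN/3}\]
for every $v\ne0$ and every cylinder product $F$.
\end{Proposition}

\begin{proof}
Fix a nontrivial complex additive character $\psi$ of $\FF_q$. Split $\xi=(\xi',\xi'')$ according to the rows of $M'_O$ and $M''_O$. The indicator of $M'c=0$ is the average of $\psi(\langle u_{(\xi',0)},c\rangle)$ over $\xi'$. Write it as $\lo'(c)+\hi'(c)$, where $\lo'$ collects the terms whose support has at most $N_0$ characters. Write the indicator of $M''c=0$ as $\lo''(c)+\hi''(c)$ in the same way. These four functions take values in $[-1,1]$, and
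\begin{equation}\label{eq:lo}
|\lo''|\le q^{-bN}2^Nq^{bN_0}=q^{-(1-o(1))bN}.
\end{equation}

We need one observation. Consider a product of factors $\lo'(c_i)$ or $\hi'(c_i)$, and expand it. The character indexed by $(\xi'_i)_i$ has mean $1$ if $\sum_i\xi'_{i,O}\otimes c_{i,O}=0$ for all $O$, and mean $0$ otherwise. So the mean of the product lies between $0$ and $\PP(\text{all }c_i\in C')$. It is $0$ if the product has a factor $\hi'(c_i)$ with $c_i$ new relative to the other words. The same vanishing holds for $\lo''$ and $\hi''$.

\emph{The main term.} Define $\sigma_v(x)=N^{-1}\sum_{c\in S(x)}\lo'(c)\lo''(c)$. Put $y=c+x$, and detect the condition $y-x\in W$ by averaging $\psi(\langle e,y-x\rangle)$ over $e\in\Lambda$. This gives
\begin{equation}\label{eq:sigma}
|\sigma_v(x)|\le\frac{q^{k-n}}N\sum_{\xi}\sum_{e\in\Lambda}\big|\widehat{B_v}\big((u_\xi+e)|_{P_1\cup P_2}\big)\big| .
\end{equation}
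Here $\xi'$ and $\xi''$ both have support of size at most $N_0$, $B_v$ is the ball of radius $d-1-w(v)$ on $P_1\cup P_2$, and $\widehat{B_v}(u)=\sum_{y\in B_v}\psi(\langle u,y\rangle)$.

The number $\widehat{B_v}(u)$ is the coefficient of $t^{d-1-w(v)}$ in
\[(1-t)^{w(u)-1}(1+(q-1)t)^{n-a-w(u)}.\]
Apply Cauchy's estimate on $|t|=z'$, where $z'$ is defined like $z$ from the relative radius of $B_v$. For $q>2$ use $|1-t|\le1+z'<1+(q-1)z'$, and for $q=2$ use $|1-t^2|\le1+z'^2<(1+z')^2$. We obtain
\[|\widehat{B_v}(u)|\le O(n)\,|B_v|\,q^{-\Omega(\operatorname{dist}(u))},\]
where $\operatorname{dist}(u)$ is the distance from $u$ to the constant words.

Assume (G3). Then the words in \eqref{eq:sigma} are distinct. The constant ones contribute at most $q|B_v|$ to the double sum. The other $T$-invariant ones contribute at most
\[O(n)\,|B_v|\big((1+q^{1-\Omega(r)})^n-1\big)=o(|B_v|).\]
By \eqref{eq:small} there are $q^{o(n)}$ words in all, and each remaining one contributes at most $|B_v|q^{-\Omega(n)}$. Since $|B_v|=\pi(v)|B|$, we get $|\sigma_v|\le p_v$.

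\emph{The error terms.} Put $S'(x)=S(x)\cap C'$ and $\Lambda_0=\{x:|S'(x)|\le q^{2bN}\}$. Write $c\sim c'$ if the two words lie in the same $\Gamma$-orbit. Define
\begin{align*}
f_1(x)&=\frac1N\sum_{c\in S(x)}\hi'(c)\lo''(c),\\
f_2(x)&=\frac{\one_{\Lambda_0}(x)}N\sum_{c\in S'(x)}\hi''(c),\\
f_3(x)&=\frac{\one_{\Lambda_0}(x)}{N^2}\sum_{c,c'\in S'(x),\ c\not\sim c'}\big(\one_{c,c'\in C}-\lo''(c)\lo''(c')\big),\\
f_4(x)&=\frac1{N^2}\sum_{c,c'\in S'(x),\ c\sim c'}\lo''(c)\lo''(c').
\end{align*}

Lemma \ref{lem:step} gives $\EE|S'(x)|\le q^{(1+o(1))bN}$. By Markov's inequality and \eqref{eq:lo}, both $\|1-\one_{\Lambda_0}\|_1$ and $\|f_4\|_1$ have mean at most $q^{-(1-o(1))bN}$.

In $\EE f_1(x)^2$ we average over $M'$ first. By the observation, only pairs $(c,c')$ with $c'$ not new relative to $c$ contribute. Lemma \ref{lem:step} and \eqref{eq:lo} then give
\[\EE f_1(x)^2\le q^{-(2-o(1))bN}q^{(1+o(1))bN}q^{o(bN)}=q^{-(1-o(1))bN}.\]

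Let $f$ be $f_2$ or $f_3$, and fix $M'$. For a clean cube, the observation shows that $\prod_\omega f(x_\omega)$ has mean $0$ over $M''$. Also $|f|\le2q^{4bN}$, and (G1) depends only on $M'$. So Lemma \ref{lem:clean}, Jensen's inequality and \eqref{eq:param} give
\[\EE\big[\one_{\mathrm{(G1)}}\|f\|_{U^J}\big]\le2q^{4bN}q^{-\Omega(n/(2^Jb^{20}))}\le q^{-bN}.\]

There are $q^{o(bN)}$ vectors $v$. By Markov's inequality and Lemma \ref{lem:good}, we can therefore fix the matrices so that (G1)--(G3) hold and, for every $v\neq0$,
\begin{equation}\label{eq:errors}
2\|1-\one_{\Lambda_0}\|_1+\|f_1\|_1+2\|f_1\|_2^2+\|f_2\|_{U^J}+\|f_3\|_{U^J}+\|f_4\|_1\le q^{-bN/3}.
\end{equation}

\emph{Conclusion.} A word $c$ fixed by a nonzero element of $\Gamma$ has $|X(c)|\le N/r$. So by (G1), $\Gamma$ acts freely on $S'(x)$, and $\nu(x)=|S(x)\cap C|/N$ is an integer. On $\Lambda_0$ we have
\[\nu=\sigma_v+f_1+f_2,\qquad|I_v-\nu|\le\nu(\nu-1)=(\sigma_v+f_1)^2+f_3-f_4 .\]
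Outside $\Lambda_0$ we have $|I_v-\sigma_v|\le2$. Apply \eqref{eq:gowers} to $f_2$ with $F$, and to $f_3$ with $|F|$. The proposition now follows from $(\sigma_v+f_1)^2\le2p_v^2+2f_1^2$ and \eqref{eq:errors}.
\end{proof}

\section{Improved Lower Bound}\label{sec:4}

Let $C$ be given by Proposition \ref{pro:uniform}, with $J=j+2$. For a subspace $V\subseteq\FF_q^a$ and a linear map $\varphi:V\to\Lambda$, define
\[C_\varphi=\{c+\varphi(v(c)):c\in C,\ v(c)\in V\}.\]
This is a linear code of dimension at least $k-\operatorname{codim}V$, because $W\cap\Lambda=0$. Choose one nonzero vector on each line of $V$, and call these vectors \emph{points}. A point $v$ is \emph{bad} if $I_v(\varphi(v))=1$. If no point is bad, then by (G2) the minimum distance of $C_\varphi$ is at least $d$.

\begin{Definition}
An ordered partition of the points into \emph{cells} is \emph{$j$-separated} if, for each point $v$, the cells preceding the cell of $v$ are covered by at most $j$ hyperplanes of $V$ which do not contain $v$.
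\end{Definition}

\begin{Lemma}\label{lem:select}
Assume \eqref{eq:param} with $J=j+2$, and $a^2\le N$. Suppose that there is a $j$-separated partition such that
\[\frac\lambda N\pi(V)=O(N),\qquad\frac\lambda N\pi(\mathcal A)=O(2^j)\quad\text{for every cell }\mathcal A .\]
Then some linear map $\varphi$ has no bad point.
\end{Lemma}

\begin{proof}
Choose $\varphi$ uniformly, and write $I_v$ and $\sigma_v$ for the values at $\varphi(v)$. For a cell $\mathcal A$ put $\mu=\sum_{v\in\mathcal A}p_v$, so that $\mu=O(a/b)$. Let $\mathcal E$ be the event that the earlier cells have no bad point, and let $\PP'$ and $\EE'$ be conditional on $\mathcal E$. We prove by induction on the cells that
\begin{equation}\label{eq:cell}
\PP'(\mathcal A\text{ has no bad point})\ge e^{-8\mu}.
\end{equation}
This implies the lemma. By the induction hypothesis, $\PP(\mathcal E)\ge e^{-O(N)}$.

Let $v\in\mathcal A$. Let $F$ be a product of two $[-1,1]$-valued functions of $\varphi$, each determined by the restriction of $\varphi$ to a subspace not containing $v$. By separation, $F\one_{\mathcal E}$ is a product of $J$ such functions. Choose linear forms $\ell_i$ with $\ell_i(v)=1$ which vanish on the $J$ subspaces. Replace $\varphi$ by $\varphi+\sum_i\ell_i(\cdot)e_i$, with independent uniform $e_i\in\Lambda$. This does not change the law of $\varphi$. It makes $F\one_{\mathcal E}$ a cylinder product in $(e_1,\dots,e_J)$, and it adds $\sum_ie_i$ to $\varphi(v)$. After absorbing $\varphi(v)$ into $e_1$, Proposition \ref{pro:uniform} gives
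\begin{equation}\label{eq:cond}
|\EE'(I_v-\sigma_v)F|\le2p_v^2\,\EE'|F|+\zeta,\qquad\zeta=q^{-bN/4}.
\end{equation}

In particular $\EE'I_v\le3p_v$, so a union bound proves \eqref{eq:cell} when $\mu<1/8$. Now let $\mu\ge1/8$. Take an odd integer $l=(1+o(1))a/r$. Then $\mu=o(l)$ and $l=o(a)$. Let $\mathcal Y$ be the family of linearly independent subsets of $\mathcal A$ with at most $l$ elements. Write $I_Y=\prod_{v\in Y}I_v$, and define $\sigma_Y$ likewise. We claim that
\begin{equation}\label{eq:bonf}
\one_{\mathcal A\text{ has no bad point}}\ge\sum_{Y\in\mathcal Y}(-1)^{|Y|}I_Y-\sum_{Y\in\mathcal Y}\ \sum_{v\in(\mathcal A\cap\operatorname{span}Y)\setminus Y}I_YI_v .
\end{equation}
If $\mathcal A$ has no bad point, both sides are $1$. Otherwise fix a bad point $v_0$, and in the first sum pair each $Y\not\ni v_0$ with $Y\cup\{v_0\}$. An unpaired $Y$ either has the odd size $l$ or has $v_0$ in its span. So the right side is at most $0$.

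Put $p=\max_vp_v$. Applying \eqref{eq:cond} to one factor at a time, we find for $Y\in\mathcal Y$ that
\[\EE'I_Y\le\prod_{v\in Y}2p_v+|Y|\zeta,\qquad|\EE'I_Y-\EE'\sigma_Y|\le lp\prod_{v\in Y}2p_v+O(l^2\zeta).\]
The first bound also holds for each set $Y\cup\{v\}$ in the last sum of \eqref{eq:bonf}. Indeed, $v$ has at least two nonzero coefficients in the basis $Y$, so $Y$ splits into two sets whose spans both miss $v$.

Hence the mean of the right side of \eqref{eq:bonf} is at least
\[\EE'\sum_{Y\in\mathcal Y}(-1)^{|Y|}\sigma_Y-(l+2q^l)pe^{2\mu}-O\big(l^2q^{a(l+1)}\zeta\big).\]
Extend this sum to all subsets of $\mathcal A$. The dependent sets of size at most $l$ change it by at most $q^lpe^\mu$. The larger sets change it by at most $\sum_{i>l}\mu^i/i!\le e^{3\mu-l}$. By \eqref{eq:pv} and $a^2\le N$, all these errors are $e^{-\Omega(l)}$. The extended sum equals $\prod_{v\in\mathcal A}(1-\sigma_v)\ge e^{-2\mu}$. Since $\mu=o(l)$ and $\mu\ge1/8$, the probability in \eqref{eq:cell} is at least $e^{-2\mu}/2\ge e^{-8\mu}$.
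\end{proof}

We now need separated partitions with light cells. They come from the fact that a given coordinate of a word in $B$ is nonzero with probability at most $\delta$. Fix an ordered system of coordinates on $V$. Let $A(v)$ be the set of the first $j$ positions in the support of $v$, or the whole support if it has fewer than $j$ elements.

\begin{Lemma}\label{lem:cells}
The cells $\{v:A(v)=A\}$ can be ordered so that they form a $j$-separated partition.
\end{Lemma}

\begin{proof}
Order them by increasing $|A|$, and those with $|A|=j$ by decreasing $\max A$. Break ties arbitrarily. Let $A=A(v)$, let $v'$ lie in an earlier cell, and put $A'=A(v')$. It is enough to show that $v'_i=0$ for some $i\in A$. Suppose instead that $A$ lies in the support of $v'$. If $|A'|<j$, then $A\subseteq A'$ and $|A'|\le|A|$, so $A'=A$. If $|A'|=j$, then $|A|=j$ and $\max A'\ge\max A$. So $A\subseteq A'$, and again $A'=A$. Both cases are impossible.
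\end{proof}

\begin{Theorem}\label{thm:main}
Fix a prime power $q$ and $0<\delta<1-1/q$. Let $d=\lfloor\delta n\rfloor+1$, and let $\theta(\delta)$ be as in \eqref{eq:theta}. For all large $n$ there is an $[n,k,d]_q$ linear code with
\begin{equation}
q^k\ge n^{1+\theta(\delta)}\,e^{-O(\sqrt{\log n\log\log n})}\,\frac{q^n}{V_q(n,d-1)} .
\end{equation}
\end{Theorem}

\begin{proof}
Put $\Theta=\max\{4/\delta,8\}$ and $Q=r\exp(\sqrt{\ln n\ln r})$. Let $j$ be the largest integer with $\Theta^j\le n/Q^{28}$, and let $J=j+2$. Let $s$ be the largest integer with $r^{s^2}\le n/(2^JQ^{23})$. Then $b\le Q/r$ and $r^{2s+1}\le Q^2$, so
\begin{equation}\label{eq:N}
N\ge\frac n{2^JQ^{25}}\ge\frac{Q^3}4\Big(\frac\Theta2\Big)^j .
\end{equation}
Since $\Theta\ge8$, the first two conditions in \eqref{eq:param} hold, and $a^2\le64\cdot4^jQ^2\le N$.

Let $k$ be the largest integer with $\lambda\le N(2/\delta)^j$. By \eqref{eq:N} we have $\lambda/N\le N$, so the last condition in \eqref{eq:param} holds too. Take $V=\FF_q^a$ with the cells of Lemma \ref{lem:cells}.

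A cell with $|A|<j$ has at most $q^j$ points, so $(\lambda/N)\pi(\mathcal A)=o(1)$ by \eqref{eq:pv}. A uniform word of weight $i\le\delta n$ is nonzero on $j$ given positions with probability at most $(i/n)^j\le\delta^j$. So a cell with $|A|=j$ has $(\lambda/N)\pi(\mathcal A)\le2^j$.

Lemma \ref{lem:select} now gives a code $C_\varphi$ of minimum distance at least $d$ and dimension at least $k$. Finally $q^k=\lambda q^n/V_q(n,d-1)$, and
\[\lambda\ge\frac Nq\Big(\frac2\delta\Big)^j\ge\frac{n\,(\Theta^j)^{\theta(\delta)}}{4qQ^{25}}\ge\frac{n^{1+\theta(\delta)}}{Q^{O(1)}} .\qedhere\]
\end{proof}

For $q=2$ and $\delta$ near $1/2$, the cells can be made lighter by repeating some coordinates of $P_0$.

\begin{Theorem}\label{thm:binary}
Fix $0<\delta<1/2$ and let $d=\lfloor\delta n\rfloor+1$. For all large $n$ there is a binary linear code of length $n$ and minimum distance at least $d$ with at least $n^{7/5}\,2^n/V_2(n,d-1)$ codewords.
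\end{Theorem}

\begin{proof}
If $\delta\le0.395$, then $\theta(\delta)>0.401$ and Theorem \ref{thm:main} applies. Let $\delta>0.395$. Let $t$ be the least integer with $P:=(2\delta)^t\le2^{-1/2}$, so that $P>\sqrt2\,\delta>0.558$. Put $\eta_1=P/2$ and $\eta_0=(2-2\delta)^t/2\le1/(2P)$. Then
\[\max\{\eta_1,\delta\eta_0\}\le\rho:=2^{-3/2},\qquad\eta_0+\eta_1\le\tfrac12(P+1/P)<1.18 .\]
Choose $j$ and $s$ as in the proof of Theorem \ref{thm:main}, but with $\Theta=4\cdot1.18/\rho>8$. Let $V\subseteq\FF_2^a$ consist of the vectors which are constant on each of the first $j$ blocks of $t$ positions. It has codimension $j(t-1)$. As coordinates on $V$ take the $j$ block values, followed by the remaining positions. Let $k$ be the largest integer with
\[\lambda':=2^{-j(t-1)}\lambda\le N(2/\rho)^j .\]
Then $1\le\lambda\le n^{O(1)}$, because $t$ is a constant.

The weight of a uniform word of $B$ is within $\ln^2n$ of $\delta n$, except with probability $e^{-\Omega(\ln^2n)}$. So a prescribed pattern of $i$ ones and $i'$ zeros, with $i+i'=O(\log n)$, has probability $(1+o(1))\delta^i(1-\delta)^{i'}$. By \eqref{eq:N},
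\[\frac\lambda N\pi(V)=(1+o(1))\frac{\lambda'}N(\eta_0+\eta_1)^j=O\big((\Theta/2)^j\big)=O(N).\]
Consider a cell with $|A|=j$, where $A$ contains exactly $i$ block coordinates. Its points vanish on the other $j-i$ blocks, and they equal $1$ at $j-i$ given further positions. Hence
\[\frac\lambda N\pi(\mathcal A)\le(1+o(1))\frac{\lambda'}N\eta_1^i(\delta\eta_0)^{j-i}=O(2^j).\]
The cells with $|A|<j$ are negligible as before. Lemma \ref{lem:select} gives a linear code of minimum distance at least $d$ with at least $\lambda'2^n/V_2(n,d-1)$ codewords. Here $\lambda'\ge n^{1+\theta-o(1)}$ with $\theta=\log(1/\rho)/\log\Theta>0.401$.
\end{proof}

\section{Conclusions and Open Problems}\label{sec:5}

For every fixed $q$ and $\delta\in(0,1-1/q)$, long linear codes exceed the Gilbert-Varshamov bound by the factor $n^{1+\theta(\delta)-o(1)}$. Unlike the bound of \cite{Ye}, this result is asymptotic and says nothing about short codes. We have not determined the asymptotic size of the spectral bound of \cite{Ye}.

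Our exponent stays below $2$ at each fixed $\delta$. The loss comes from the $2^J$ vertices of a cube, which limit both the order of $\Gamma$ in \eqref{eq:param} and the precision in Proposition \ref{pro:uniform}.

\begin{Problem}
Do linear codes attain the factor $n^{2-o(1)}$ for every fixed $q$ and $\delta$?
\end{Problem}

The constants in Lemma \ref{lem:rigid} come from compactness, so the proof does not cover $d=o(n)$ in any explicit range.

\begin{Problem}
What factor can linear codes attain when $d=n^\alpha$ with $1/2<\alpha<1$?
\end{Problem}

The map $\varphi$ is found in an event for which we have only the lower bound $e^{-O(N)}$ on the probability.

\begin{Problem}
Can codes satisfying Theorem \ref{thm:main} be constructed in time $2^{o(n)}$?
\end{Problem}

\end{document}
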